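# Thompson Sampling for Users that React: Expected Regret and an Exact Limit Law for a Class of POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who loses interest in an item on seeing it and regains interest at a hidden random time. Meshram, Gopalan and Manjunath modeled this as a two-parameter partially observable Markov decision process (POMDP) and gave a high-probability logarithmic regret bound for Thompson sampling. They assumed a finite prior containing the true model, a unique optimal waiting time, and a known cap on that time. We remove all three assumptions without changing the algorithm. Under uniform and Beta-type priors, the expected regret is $O(\log T)$ at every model and $\tilde O(\sqrt T)$ uniformly on compact sets of models. Outside an explicit null set of models we also find the exact limit of the normalized regret. The algorithm eventually explores at most one neighbor of the optimal waiting time. On an open set of models that neighbor is random, and so is the limit.

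## I. Introduction

A user who has just been shown an item may not want it again for a while. A recommendation system must learn how long to wait, and it sees only acceptances and rejections. Meshram, Gopalan and Manjunath [1] describe this by a two-state POMDP. Their main theorem [1, Theorem 3] states that, with high probability, Thompson sampling chooses a wrong waiting time in $O(\log L)$ of its first $L$ epochs. The theorem requires the true model to belong to a known finite list, and it gives only an upper bound on the leading constant.

Three difficulties arise in going further. First, one waiting time reveals only one function of the two parameters, so the algorithm can stall at a wrong waiting time. Such stalls are rare, but they could dominate the expected regret. Second, without a cap, a single posterior draw can prescribe an arbitrarily long wait. Third, waits that are too long and waits that are too short both inform on the same missing parameter. They compete, and the regret constant depends on which one prevails.

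Our contributions are the following.

1. For continuous priors and every true model, we bound the number of wrong epochs by $B+C\Delta^{-2}\log L$ for all $L$ at once. Here $\Delta$ is the gap and $\mathbb EB$ is polynomial in $1/\Delta$. We also prove a gap-free $\tilde O(\sqrt T)$ bound (Theorem 1).
2. We identify the limit of the number of wrong epochs divided by $\log L$, almost surely and in $L^1$, and show that it can be random (Theorem 2).
3. For the finite priors of [1], we obtain the exact almost sure limit and a bound in expectation (Theorem 3).
4. We show that no algorithm improves on $\sqrt T$, and that on an open set of models no consistent algorithm improves on our constant (Theorem 4).

### A. Related Work

The proof in [1] adapts [2], [3], which give high-probability bounds for priors with a grain of truth. Later analyses of posterior sampling for POMDPs [4], non-episodic restless bandits [5] and recovering bandits [6] bound the regret averaged over the prior. They give no bound at a specified model when the prior is continuous.

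Expected regret at a fixed model is well understood for independent arms [7]. When arms share parameters, Thompson sampling can fail [8]. Recent guarantees for generalized linear models therefore temper the posterior [9] or sample from an inflated Gaussian [10]. Inflation is avoided in [11], for linear bandits with smooth, strongly convex action sets. We use the exact posterior, with a discrete and infinite set of policies.

The closest limit theorems are those of Fan and Glynn [12] for independent arms, and of Wang [13] for a profile-likelihood variant of Thompson sampling. In unimodal bandits Wang's algorithm pays for both neighbors of the best arm, and the corresponding statement in expectation is left open there. The limits in [12], [13] are deterministic. For finitely many policies, algorithms designed for the purpose attain the optimal constant under regularity conditions [14], [15]. Our subject, as in [1], is Thompson sampling itself.

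We borrow several devices. Square-root likelihood martingales come from Bayesian consistency theory [16]. Counting the draws that fit past data follows [17]. The plan of first showing that the best arm is not starved follows [7]. The lock-in argument is of a kind familiar from reinforced processes [18].

Sections II–IV describe the model, its optimal policy and the algorithm. Section V states the results, and Section VI gives an example. The theorems are proved in the Appendix.

## II. Model Description and Preliminaries

We use the single-arm model of [1]. The hidden state is $0$ (low interest) or $1$ (high interest), and it starts at $0$. An idle step earns a known $\lambda\in(0,1)$, moves state $0$ to state $1$ with probability $q$, and preserves state $1$. A recommendation is accepted surely in state $1$ and with probability $\rho$ in state $0$. It earns $1$ if accepted, and in either case it resets the state to $0$. The unknown model is $\theta=(q,\rho)\in\Theta=(0,1)^2$.

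An *epoch with policy* $k\ge1$ consists of $k$ idle steps followed by a recommendation. Its rejection probability and its reward per step are
$$p_k(\theta)=(1-\rho)(1-q)^k,\qquad V_k(\theta)=\lambda+\frac{\bar\lambda-p_k(\theta)}{k+1},\qquad \bar\lambda:=1-\lambda .$$
As in [1, Theorem 2], the benchmark is $\max_{k\ge1}V_k$.

Put $\alpha=-\log(1-\rho)$, $\beta=-\log(1-q)$ and $u_k=\alpha+k\beta$, so that $p_k=e^{-u_k}$. Distances, linear combinations and convexity always refer to the coordinates $(\alpha,\beta)\in(0,\infty)^2$. A star marks a value at the true model $\theta^*$, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

## III. Single Arm: Optimal Policy and Rival Models

Let $w_k=p_k\,(1+(k+1)q)$ and $\kappa(\theta)=\min\{k\ge1:w_k\le\bar\lambda\}$.

**Lemma 1.**
1. The policy $\kappa(\theta)$ is optimal. The only other possible optimal policy is $\kappa+1$, which is optimal exactly when $w_\kappa=\bar\lambda$.
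2. There is $C_0=C_0(\lambda)$ such that $\kappa(\theta)>m\ge1$ implies $u_m\le C_0$, and hence $q\le\beta\le C_0/m$.
3. Suppose $j$ is not the unique optimal policy at $\theta'$. Then, in the coordinates $(u_j,\beta)$, we have $\kappa\ne j$ throughout one of the four open quadrants with vertex $\theta'$.

*Proof.* Part 1 follows from
$$V_{k+1}-V_k=\frac{w_k-\bar\lambda}{(k+1)(k+2)},\qquad w_k-w_{k+1}=(k+2)q^2p_k>0 .$$
For part 2, note that $\bar\lambda<w_m\le e^{-u_m}(1+2u_m)$. For part 3, write
$$w_j=e^{-u_j}\big(j+2-(j+1)e^{-\beta}\big),\qquad w_{j-1}=e^{-u_j}\big((j+1)e^{\beta}-j\big).\tag{1}$$
Both are strictly decreasing in $u_j$ and strictly increasing in $\beta$. At $\theta'$, either $w_j\ge\bar\lambda$, or $j\ge2$ and $w_{j-1}\le\bar\lambda$. The first case gives a quadrant with $\kappa>j$, and the second a quadrant with $\kappa<j$. ∎

### A. Models that the Optimal Policy Cannot Refute

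Suppose $\theta^*$ has a unique optimal policy $k^*$, and put $p^*=p^*_{k^*}<\bar\lambda$. This policy cannot distinguish the points of the segment $\Sigma=\{\theta\in\Theta:p_{k^*}(\theta)=p^*\}$. Along $\Sigma$, $q$ ranges over $(0,\bar q)$, where $\bar q=1-(p^*)^{1/k^*}$. Define
$$q^+=\frac{\bar\lambda-p^*}{(k^*+1)p^*},\qquad q^-=\frac{\bar\lambda-p^*}{\bar\lambda+k^*p^*}.$$
On $\Sigma$ we have $\kappa>k^*$ exactly when $q>q^+$, and $\kappa<k^*$ exactly when $k^*\ge2$ and $q\le q^-$.

Let the set of *sides* $\mathcal I\subseteq\{+,-\}$ contain $+$ if $q^+<\bar q$, and $-$ if $k^*\ge2$. For $i\in\mathcal I$, the *rival* $\theta^i$ is the point of $\Sigma$ with $q=q^i$. Put $k^\pm=k^*\pm1$.

We call $\theta^*$ *exceptional* if $q^+=\bar q$. For each $k^*$ this equation has finitely many solutions $p^*$, so the exceptional models form a countable union of curves.

For $i,j\in\mathcal I$, the information that one use of $k^j$ gives against $\theta^i$ is
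$$A_{ij}=\mathrm{kl}\big(p^*_{k^j},\,p_{k^j}(\theta^i)\big).$$
A side $i\in\mathcal I$ is *stable* if $\mathcal I=\{i\}$ or $A_{-i,i}>A_{ii}$. The inequality says that exploring side $i$ refutes the opposite rival faster than it refutes $\theta^i$.

**Lemma 2.** Let $\mathcal I=\{+,-\}$ and $h_i=|\beta(\theta^i)-\beta^*|$. If $h_i\le h_{-i}$, then $i$ is stable. Thus some side is always stable, and both are when $h_+=h_-$.

*Proof.* Let $p=p^*_{k^i}$, $m=|k^i-k^*|$ and $\phi(y)=\mathrm{kl}(p,pe^y)$. On $\Sigma$ we have $p_k=p_k^*e^{-(k-k^*)(\beta-\beta^*)}$. Hence $A_{ii}=\phi(-mh_i)$ and $A_{-i,i}=\phi(mh_{-i})$.

Now $\phi(0)=\phi'(0)=0$, and $\phi''(y)=(1-p)pe^y/(1-pe^y)^2$ is positive and strictly increasing. Therefore $\phi(-y)<\phi(y')$ whenever $0<y\le y'$. ∎

## IV. Thompson Sampling Learning Algorithm

We study Algorithm 1 of [1], with ties resolved in favor of the shorter wait. Start with a prior $Z_0$ on $\Theta$. In epoch $\ell=1,2,\dots$:

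1. Draw $\theta_\ell$ from $Z_{\ell-1}$ and use the policy $k_\ell=\kappa(\theta_\ell)$.
2. Record $Y_\ell=1$ for a rejection and $Y_\ell=0$ for an acceptance.
3. Set $Z_\ell(d\theta)\propto p_{k_\ell}(\theta)^{Y_\ell}(1-p_{k_\ell}(\theta))^{1-Y_\ell}Z_{\ell-1}(d\theta)$.

Probabilities and expectations are taken under the fixed model $\theta^*$.

## V. Main Results – Regret Bounds and Limit Law

An epoch with a suboptimal policy is a *mistake*. Following [1], $\tilde R(L)$ is the number of mistakes in the first $L$ epochs. Put
$$V^*=\max_kV_k(\theta^*),\qquad \Delta_k=(k+1)\big(V^*-V_k(\theta^*)\big),\qquad \Delta=\min\big(\{1\}\cup\{\Delta_k:\Delta_k>0\}\big).$$
The regret $R(T)$ over $T$ time steps charges $\Delta_k$ for each completed epoch with policy $k$, and $V^*-\lambda$ for each step of an unfinished epoch. Thus $\mathbb ER(T)$ equals $TV^*$ minus the expected total reward.

**Assumption 1.** The prior has a density in $(q,\rho)$ lying between two positive multiples of $q^{a_1}(1-q)^{a_2}\rho^{a_3}(1-\rho)^{a_4}$, for some $a_1,\dots,a_4\ge0$.

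The uniform prior is an example. Nothing is assumed about $\theta^*\in\Theta$.

**Theorem 1 (Regret at every model).** Let Assumption 1 hold and let $\Theta_0\subset\Theta$ be compact. There is a constant $C$, depending only on $\lambda$, $Z_0$ and $\Theta_0$, such that the following hold for every $\theta^*\in\Theta_0$.

1. There is a random variable $B\ge0$ with $\mathbb EB\le C\Delta^{-18}$ such that
$$\tilde R(L)\le B+C\Delta^{-2}\log L\qquad\text{for all }L\ge1 .$$
2. $\mathbb ER(T)\le C\sqrt T\log^8T$ for all $T\ge2$.

Moreover, $\mathbb ER(T)=O(\log T)$ for each fixed $\theta^*\in\Theta$.

*Discussion.* The algorithm does not know $\Theta_0$. Part 1 bounds $\mathbb E\tilde R(L)$. By Markov's inequality it also gives a high-probability bound of the form in [1], valid for all $L$ simultaneously. The exponents 18 and 8 have not been optimized.

**Theorem 2 (Exact limit).** Let Assumption 1 hold. If $\theta^*$ has two optimal policies, then $\mathbb E\tilde R(\infty)<\infty$. Otherwise, suppose that $\theta^*$ is not exceptional. If $\mathcal I=\emptyset$, then again $\mathbb E\tilde R(\infty)<\infty$. If $\mathcal I\neq\emptyset$, there is a random side $J\in\mathcal I$ with the following properties.

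1. Almost surely, all but finitely many mistakes use the policy $k^J$.
2. $\mathbb P(J=i)>0$ if and only if $i$ is stable.
3. Almost surely,
$$\frac{\tilde R(L)}{\log L}\to\frac1{A_{JJ}},\qquad \frac{R(T)}{\log T}\to\frac{\Delta_{k^J}}{A_{JJ}}.$$

The first limit also holds in $L^1$. So does the second if $a_1>0$.

*Discussion.* The policies $k^i$ and $k^*$ tie at $\theta^i$, so $A_{ii}=\mathrm{kl}(p^*_{k^i},\,p^*_{k^i}-\Delta_{k^i})$. The algorithm therefore pays the Lai–Robbins price [19] of a single policy, although infinitely many are available.

The condition $a_1>0$ cannot be dropped. If $\rho<\lambda/2$ and $mq$ is small, then $p_m>\bar\lambda$ and so $\kappa>m$. For $a_1=0$ this gives $\mathbb P(k_1>m)\ge c/m$, and the first epoch alone contributes order $\log T$ to $\mathbb ER(T)$.

For a finitely supported prior we redefine the rivals. Let $\theta^+$ be the support point on $\Sigma$ with $\kappa>k^*$ that is nearest to $\theta^*$. Define $\theta^-$ likewise with $\kappa<k^*$. Let $\mathcal I$ list the rivals that exist, and put $k^i=\kappa(\theta^i)$. The definitions of $A_{ij}$ and of stability are unchanged, as are Lemma 2 and its proof.

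**Theorem 3 (Finite priors).** Let $Z_0$ have finite support containing $\theta^*$, and let $k^*$ be unique. Then $\mathbb E\tilde R(L)=O(\log L)$. If $\mathcal I=\emptyset$, there are almost surely finitely many mistakes. Otherwise statements 1–3 of Theorem 2 hold.

This covers every instance allowed by Assumption 1 of [1], and replaces the upper bound there by an exact limit.

In the next theorem, an algorithm is any rule that selects $k_\ell\ge1$ from the past. It is *consistent* if $\mathbb ER(T)=o(T^a)$ for every $a>0$ at every model.

**Theorem 4 (Lower bounds).** Every model with two optimal policies has a neighborhood $\mathcal O$, relatively compact in $\Theta$, with the following properties.

1. There is $c>0$ such that every algorithm satisfies $\sup_{\theta^*\in\mathcal O}\mathbb ER(T)\ge c\sqrt T$ for large $T$.
2. If $\theta^*\in\mathcal O$ has a unique optimal policy and is not exceptional, then $J$ in Theorem 2 is deterministic. Every consistent algorithm then satisfies $\liminf_T\mathbb ER(T)/\log T\ge\Delta_{k^J}/A_{JJ}$.

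## VI. Numerical Example and Discussion

Take $\lambda=0.3$, the value used in [1], with $\rho^*=0.3$ and $q^*=1-1/\sqrt2$. Then $k^*=2$, $p^*=0.35$, $q^-=1/4$ and $q^+=1/3<\bar q$. Since $(1-q^-)(1-q^+)=(1-q^*)^2$, we have $h_+=h_-$, and both sides are stable. Evaluating the formulas gives the following rounded values.

| $J$ | Policy explored forever | $A_{JJ}$ | $\lim\tilde R(L)/\log L$ | $\lim R(T)/\log T$ |
|---|---|---|---|---|
| $-$ | 1 | $1.61\times10^{-3}$ | 622 | 17.6 |
| $+$ | 3 | $5.52\times10^{-4}$ | 1810 | 25.6 |

Each row occurs with positive probability. Two runs on the same user can thus differ forever by a factor of nearly three in their numbers of mistakes. By continuity, the limit is random on an open set of models.

### A. Discussion and Directions

At exceptional models a rival lies on the boundary $\rho=0$. Theorem 1 applies there, but we have not determined the limit. When both sides are stable, we have not computed the probability of each. The multi-armed problem proposed in [1] is not treated here.

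## Appendix

Positive constants $c,C$ may change from line to line. In Appendices A and B they depend only on $\lambda$, $Z_0$ and $\Theta_0$. The same holds for the constants implicit in "large" and in $\asymp$. From Appendix C onward they may depend on $\theta^*$.

We generate the responses by giving each policy $k$ its own i.i.d. Bernoulli$(p_k^*)$ sequence, read in order. Let $\mathcal F_\ell$ be generated by the first $\ell$ epochs, and let $N_k(\ell)$ count the uses of $k$ in them. We use two standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
- *Lévy's Borel–Cantelli lemma.* For adapted events, the number that occur and the sum of their conditional probabilities are almost surely either both finite or asymptotically equal.

### A. Preliminary Results Towards Proving Theorem 1

Let $\Lambda_\ell(\theta)$ be the likelihood of the first $\ell$ responses under $\theta$, divided by that under $\theta^*$. It is a mean-one martingale in $\ell$. It is log-concave in $\theta$, because $-u$ and $\log(1-e^{-u})$ are concave. Define
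$$D_\ell(\theta)=\sum_{t\le\ell}\big(p_{k_t}(\theta)-p^*_{k_t}\big)^2,\qquad G_\ell=1+\sum_{t\le\ell}(1+k_tY_t).$$

**Lemma 3.** There is a constant $\gamma$ such that
$$dZ_\ell/dZ_0\le CG_\ell^\gamma\min(1,\Lambda_\ell).\tag{2}$$
For every $F\in\mathcal F_\ell$, Borel set $A$ and $y\ge0$,
$$\mathbb P\big(F,\ \theta_{\ell+1}\in A,\ D_\ell(\theta_{\ell+1})\ge y\big)\le C(\ell+1)^\gamma\,\mathbb P(F)^{1/4}e^{-y/4}Z_0(A).\tag{3}$$

*Proof.* Write $a=1-\rho$, $x=1-q$ and $\varepsilon=1/(2G_\ell)$. If $\min(a,x)<\varepsilon$, replace $(a,x)$ by $(a\vee\varepsilon,x\vee\varepsilon)$. Every $p_k$ increases but stays at most $\varepsilon$. The likelihood is therefore multiplied by at least $(1-\varepsilon)^\ell\ge1/2$.

Now let $a,x\ge\varepsilon$. On $[(1-\varepsilon)a,a]\times[(1-\varepsilon)x,x]$, the likelihood is at least $(1-\varepsilon)^{G_\ell}\ge1/2$ times its value at $(a,x)$. This rectangle has sides at least $\varepsilon^2$, so its prior mass is at least $c\varepsilon^\gamma$. Hence $\sup\Lambda_\ell\le CG_\ell^\gamma\int\Lambda_\ell\,dZ_0$. Since $\sup\Lambda_\ell\ge\max(1,\Lambda_\ell(\theta))$, (2) follows.

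The Hellinger affinity of Bernoulli laws with means $p,p'$ is at most $\sqrt{1-(p-p')^2}\le e^{-(p-p')^2/2}$. So $\Lambda_\ell^{1/2}e^{D_\ell/2}$ is a supermartingale for each $\theta$. Also $\sup_kk^mp_k^*<\infty$ for every $m$, so Minkowski's inequality gives $\|G_\ell^\gamma\|_4\le C(\ell+1)^\gamma$.

By (2), the left side of (3) is at most
$$Ce^{-y/4}\int_A\mathbb E\big[1_F\,G_\ell^\gamma\,\Lambda_\ell^{1/4}e^{D_\ell/4}\big]\,dZ_0 .$$
Hölder's inequality with exponents $4,4,2$ gives (3). ∎

By Lemma 1, the optimal policies $k$ of models $\theta^*\in\Theta_0$ are bounded and satisfy $p_k^*\le\bar\lambda/(1+2q^*)$. On the other hand, $\kappa(\theta)>K>k$ implies $p_k(\theta)>\bar\lambda/(1+(k+1)C_0/K)$. We may therefore fix $K$, larger than all these policies, so that $p_K^*\le e^{-2C_0}/2$ and
$$\kappa(\theta)>K\ \Longrightarrow\ p_k(\theta)\ge p_k^*+c\ \text{ for each optimal }k,\ \text{ and hence }\ |\theta-\theta^*|\ge c.\tag{4}$$
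The number $K$ is used only in the analysis.

Let $\nu_\ell$ be the second largest of $N_1(\ell),\dots,N_K(\ell)$. Any two of the $u_k$ form a system of linear coordinates, so
$$D_\ell(\theta)\ge cN_k(\ell)\min\{1,(u_k-u_k^*)^2\}\quad(k\le K),\qquad D_\ell(\theta)\ge c\,\nu_\ell\min\{1,|\theta-\theta^*|^2\}.\tag{5}$$

Put $\xi_k(\ell)=\sum_{t\le\ell:\,k_t=k}(Y_t-p_k^*)$. For an integer $b$, let $\mathcal E_L\in\mathcal F_L$ be the event that the following hold for all $1\le\ell\le L$ and $k\le K$:

- (E1) $D_{\ell-1}(\theta_\ell)\le b\log L$ and $Z_\ell(D_\ell\le b\log L)\ge1/2$.
- (E2) $k_\ell\le L^b$ and $k_\ell Y_\ell\le b\log L$.
- (E3) $|\xi_k(\ell)|\le\sqrt{N_k(\ell)}\,\log L$.
- (E4) $\sum_{t<\ell}Z_t(\kappa\ne k)\le2(\ell-N_k(\ell))+b\log L$.

**Lemma 4.** For a large fixed $b$, $\mathbb P(\mathcal E_L^c)\le CL^{-4\gamma-8}$. On $\mathcal E_L$:

1. At most $C\log^2L$ of the first $L$ epochs use a policy above $K$.
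2. If epoch $\ell\le L$ is a mistake, then $\nu_\ell\le C\min(1,\Delta_{k_\ell})^{-2}\log L$.

*Proof.* We take a union bound. For (E1), use (3) and Markov's inequality. For (E2), use (3) with $Z_0(\kappa>L^b)\le CL^{-b}$, together with $p_k^*\le e^{-k\beta^*}$. For (E3), apply Hoeffding's inequality to each initial part of each response sequence. For (E4), apply Ville's inequality to
$$\exp\Big(\tfrac12\sum_{t<\ell}Z_t(\kappa\ne k)-(\ell-N_k(\ell))\Big),$$
which is a supermartingale because $1-(1-e^{-1})p\le e^{-p/2}$.

Consider a block $(m,2m]$ with $m\ge K$. If $k$ and $\kappa(\theta)$ both lie in it, then $u_k\le2u_m\le2C_0$, so $p_k(\theta)-p_k^*\ge e^{-2C_0}/2$. By (E1), the block is used at most $C\log L$ times. By (E2), $C\log L$ such blocks cover the policies above $K$ that are used. This proves part 1.

The functions $V_k$ with $k\le K$ are Lipschitz. Together with (4), this shows that a mistake requires $|\theta_\ell-\theta^*|\ge c\min(1,\Delta_{k_\ell})$. Part 2 now follows from (E1) and (5). ∎

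The next lemma controls stalls. Log-concavity gives an exponent strictly below one, and this is what makes $B$ integrable. Put $s=c_1\Delta$, where $c_1\le1/12$ is a small constant fixed in the proof.

**Lemma 5.** For large $L$ there is a random variable $M\ge1$, with $\mathbb P(M\ge y)\le Cy^{-1}\log^2L$ for all $y>0$, such that the following holds on $\mathcal E_L$. If $j\le K$ is suboptimal, $\tau\le L$, $m\ge\log^2L$ and $\tau-N_j(\tau)\le m$, then
$$\tau\le CmM^{1-s}\log^{10}L .$$
If $j$ is one of two optimal policies, the same holds with $s$ replaced by $0$.

*Proof.* Fix $\ell$ with $2m\le\ell<\tau$, so that $N_j(\ell)\ge\ell/2$. Put $n=1+\ell-N_j(\ell)$, and let $\ell',n'$ be $\ell,n$ rounded down to powers of two. Use the coordinates $v=u_j-u_j^*$ and $h=\beta-\beta^*$. In them the prior density is bounded above, and bounded below on compact subsets of $\Theta$. Define
$$\mathcal R(y)=\{\theta\in\Theta:\ |v|\le y/\sqrt{\ell'},\ |h|\le y/\sqrt{n'}\}.$$

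*An outer box.* Suppose $D_\ell(\theta)\le b\log L$. By (5), $|v|\le C\sqrt{\log L/\ell}$. Since $0<\beta<u_j$, also $|h|\le C$. We claim that $|h|\le C\log L/\sqrt n$. This is immediate if $n$ is at most a fixed large multiple of $\log^2L$. Otherwise Lemma 4 gives $\nu_\ell\ge n/(2K)$, and the claim follows from (5).

By (E1), the box $\mathcal R^+=\mathcal R(C\log L)$ therefore has posterior mass at least $1/2$. Its diameter is at most $C$, because $u_j\le C$ on it. Let $\bar\Lambda$ be the $Z_0$-average of $\Lambda_\ell$ over $\mathcal R^+$. Then
$$\int\Lambda_\ell\,dZ_0\le2Z_0(\mathcal R^+)\bar\Lambda\le C\bar\Lambda\,\frac{\log^2L}{\sqrt{\ell n}}.\tag{6}$$
There are at most $C\log^2L$ possible boxes, indexed by $(j,\ell',n')$. For each fixed box, the average of $\Lambda_t$ is a martingale started at $1$. Let $M$ be the supremum of these averages over all boxes and times. Then $\bar\Lambda\le M$, and Ville's inequality gives the stated tail.

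*An inner box.* For large $L$, $\mathcal R^-=\mathcal R(\log^{-4}L)$ is a full rectangle centered at $\theta^*$. We show that $\Lambda_\ell\ge c$ on it.

For a policy $k\le K$ that has been used, put $\delta=u_k-u_k^*$. Then $|\delta|\le CN_k(\ell)^{-1/2}\log^{-4}L$. This policy contributes
$$-\frac{\delta\,\xi_k(\ell)}{1-p_k^*}+O\big(N_k(\ell)\delta^2\big)$$
to $\log\Lambda_\ell$, which is bounded by (E3).

An epoch $t$ with $k_t>K$ contributes a term whose Lipschitz constant near $\theta^*$ is at most $C(1+k_tY_t)\le C\log L$. There are at most $C\log^2L$ such epochs, so their total contribution is bounded too.

*Shifting the inner box.* Choose $\theta'\in\mathcal R^+$ with $\Lambda_\ell(\theta')\ge\bar\Lambda$, and put $\mathcal R'=(1-s)\mathcal R^-+s\theta'$. Log-concavity gives $\Lambda_\ell\ge c\bar\Lambda^s$ on $\mathcal R'$.

The center of $\mathcal R'$ is within $Cs$ of $\theta^*$. If $c_1$ is small enough, $j$ is still suboptimal there. By Lemma 1(3), $\kappa\ne j$ on a quarter of $\mathcal R'$. If $j$ is one of two optimal policies, the same is true with $s=0$.

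The rectangle $\mathcal R'$ lies in a fixed compact subset of $\Theta$ and has area at least $c\log^{-8}L/\sqrt{\ell n}$. Comparing with (6),
$$Z_\ell(\kappa\ne j)\ge c\bar\Lambda^{s-1}\log^{-10}L\ge cM^{s-1}\log^{-10}L .$$
Sum over $2m\le\ell<\tau$. By (E4) the sum is at most $2m+b\log L$, which proves the lemma. ∎

Since $1/(1-s)\ge1+s$, we have for all $y>0$
$$\mathbb P(M^{1-s}\ge y)\le Cy^{-1-s}\log^2L.\tag{7}$$

We next describe the posterior when one policy $j\le K$ dominates the history. Put $\bar z=u_j^*/j$ and $\vartheta(z)=(u_j^*-jz,\,z)$ for $0<z<\bar z$. Every model has a unique representation $(\alpha,\beta)=r\vartheta(z)$, with $r=u_j/u_j^*$. Define
$$g_\ell(z)=\Lambda_\ell(\vartheta(z)),\qquad \omega(z)=z^{a_1}(\bar z-z)^{a_3},\qquad \Gamma_\ell=1+\sum_{t\le\ell:\,k_t\ne j}(1+k_tY_t).$$
Let $Q_\ell$ be the probability measure on $(0,\bar z)$ with density proportional to $g_\ell\omega$. The function $g_\ell$ is log-concave, equals $1$ at $\beta^*$, and is unaffected by epochs with policy $j$.

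A rejection at $k$ contributes $j-k$ to $(\log g_\ell)'$. An acceptance contributes $(k-j)/(e^{u_k}-1)$, where $u_k\ge\max(kz,\bar z)$. Therefore
$$-C\Gamma_\ell\le(\log g_\ell)'(z)\le C\Gamma_\ell/z.\tag{8}$$

Call a history of length $\ell$ *$j$-heavy* if $\Gamma_\ell\le\ell^{1/4}$ and $|\xi_j(\ell)|\le\ell^{3/5}$. Put $\varepsilon=\ell^{-1/3}$, and call $\{|r-1|\le\varepsilon\}$ the *strip*.

**Lemma 6.** Let $\ell$ be large and the history $j$-heavy. Outside the strip, $\Lambda_\ell\le e^{-c\ell^{1/3}}$, and the posterior mass there is at most $e^{-c\ell^{1/3}}$. For every Borel set $E\subseteq(0,\bar z)$,
$$Z_\ell(|r-1|\le\varepsilon,\ z\in E)\asymp Q_\ell(E).$$

*Proof.* Write $\Lambda_\ell=F(r)H(r,z)$, where $F$ collects the epochs with policy $j$. The function $\log F$ is concave and vanishes at $1$. Near $1$,
$$\log F(r)=-N_j(\ell)\,\mathrm{kl}\big(p_j^*,(p_j^*)^r\big)+O\big(|\xi_j(\ell)|\,|r-1|\big).$$
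This is at most $-c\ell^{1/3}$ at $r=1\pm\varepsilon$, and hence everywhere outside the strip. Each factor of $H$ is at most the reciprocal of the true probability of the observed response, so $H\le e^{C\Gamma_\ell}$. Together with (2) and $G_\ell\le C\ell$, this proves the claims outside the strip.

Inside the strip, a rejection at $k$ contributes at most $Ck$ to $|\partial_r\log H|$, and an acceptance at most $1/r$. Since $\varepsilon\Gamma_\ell\le1$, we get $H(r,z)\asymp g_\ell(z)$. The Jacobian is $ru_j^*$, and the prior density is comparable to $\omega(z)$. So the posterior on the strip is comparable to a multiple of $F(r)\,dr\,Q_\ell(dz)$. Its total mass lies in $[1/2,1]$, which gives the last claim. ∎

**Lemma 7.** For large $L$ and all integers $m\ge K$,
$$\mathbb P(k_{L+1}>m)\le Cm^{-1-a_1}L^{-1-s}\log^CL .$$

*Proof.* By Lemma 1, $Z_0(\kappa>m)\le Cm^{-1-a_1}$. By (3), the cases in which $\mathcal E_L$ fails or $D_L(\theta_{L+1})>b\log L$ contribute at most $CL^{-2}m^{-1-a_1}$.

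In the remaining case, (4) and (5) show that $\nu_L$ and the counts of the optimal policies are at most $C\log L$. So, by Lemma 4, for some suboptimal $j\le K$ the event
$$\mathcal S_j=\mathcal E_L\cap\{L-N_j(L)\le C\log^2L\}\in\mathcal F_L$$
occurs. Lemma 5 and (7) give $\mathbb P(\mathcal S_j)\le CL^{-1-s}\log^{15}L$.

On $\mathcal S_j$ the history is $j$-heavy, with $\Gamma_L\le C\log^3L$. By (5), the draw $\theta_{L+1}$ lies in the strip, and by Lemma 1 it has $z\le2C_0/m$. In view of Lemma 6, it suffices to show that
$$Q_L(z\le y)\le C(\Gamma_Ly)^{1+a_1}.$$
Put $y_0=\bar z/(4\Gamma_L)$. The bound is trivial for $y>y_0$. For $z\le y\le y_0$ and $z'\in[y_0,2y_0]$, (8) gives $g_L(z)\le Cg_L(z')$. Comparing the integrals of $\omega$ over $(0,y]$ and $[y_0,2y_0]$ finishes the proof. ∎

### B. Proof of Theorem 1

*Part 1.* Let $L\ge L_0$, a large constant, and work on $\mathcal E_L$. We may assume that a mistake has occurred. Let $\tau$ be the last mistake up to $L$, and let $j$ maximize $N_j(\tau)$ over $j\le K$. Lemma 4 gives
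$$\nu_\tau\le C\Delta^{-2}\log L,\qquad \tau-N_j(\tau)\le C\Delta^{-2}\log^2L.\tag{9}$$
If $j$ is optimal, then $\tilde R(L)\le\tau-N_j(\tau)$. Otherwise $\tilde R(L)\le\tau$ and Lemma 5 applies. In both cases,
$$\tilde R(L)\le C\Delta^{-2}M^{1-s}\log^{12}L.$$

Let $\mathcal B_L=\{\tilde R(L)>L/2\}$. From (7), $12s\le1$ and $\Delta^{-2s}\le C$, we get
$$\mathbb P(\mathcal B_L)\le C\Delta^{-2}L^{-1-s}\log^{15}L,\qquad\text{so}\qquad \sum_L\mathbb P(\mathcal B_L)\le C\Delta^{-18}.$$
Outside $\mathcal B_L$, (4) gives $D_L\ge cL$ on $\{\kappa>K\}$. Hence, by (3),
$$\mathbb P(k_{L+1}>K)\le\mathbb P(\mathcal B_L)+C(L+1)^\gamma e^{-cL}.\tag{10}$$
It follows that
$$B=L_0+\sum_{\ell\ge1}\big(1_{\mathcal B_\ell}+1\{k_\ell>K\}\big)+\sum_{\ell\ge L_0}\ell\,1_{\mathcal E_\ell^c}$$
satisfies $\mathbb EB\le C\Delta^{-18}$.

If $L<L_0$ or $\mathcal E_L$ fails, then $\tilde R(L)\le L\le B$. Otherwise take $\tau$ and $j$ as above. If $j$ is optimal, then $\tilde R(L)\le K\nu_\tau+B$. If $j$ is suboptimal, at most $2\nu_\tau$ of the first $\tau$ epochs are optimal. Then $\mathcal B_\ell$ occurs for every $4\nu_\tau<\ell\le\tau$, so $\tilde R(L)\le\tau\le4\nu_\tau+B$. Part 1 now follows from (9).

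*Regret in time steps.* Put $U_T=\sum_{\ell\le T}\min(k_\ell+1,T)\,1\{k_\ell>K\}$. Since $\Delta_k\le k+1$,
$$0\le R(T)\le\sum_{k\le K}\Delta_kN_k(T)+K+U_T.\tag{11}$$
Lemma 7, with (3) for the first boundedly many epochs, gives
$$\mathbb EU_T\le C\Big(\sum_{m\le T}m^{-1-a_1}\Big)\Big(1+\sum_{L\le T}L^{-1-s}\log^CL\Big).\tag{12}$$
This is at most $C\log^CT$ uniformly on $\Theta_0$. For fixed $\theta^*$ it is $O(\log T)$, and it is bounded if $a_1>0$. With part 1, this proves $\mathbb ER(T)=O(\log T)$.

For part 2, let $T$ be large, fix a suboptimal $j\le K$, and work on $\mathcal E_T$. Let $\tau$ be the last use of $j$ up to epoch $T$, if there is one. Lemma 4 gives $\nu_\tau\le C\Delta_j^{-2}\log T$. Either $N_j(T)\le\nu_\tau$, or $\tau-N_j(\tau)\le C\Delta_j^{-2}\log^2T$ and Lemma 5 applies. Since also $N_j(T)\le T$, in both cases
$$N_j(T)\le C\Delta_j^{-2}\min(M,T)\log^{12}T .$$
As $\mathbb E\min(M,T)\le C\log^3T$ and $T\,\mathbb P(\mathcal E_T^c)\le C$, we obtain
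$$\Delta_j\,\mathbb EN_j(T)\le\min\big(\Delta_jT,\ C\Delta_j^{-1}\log^{15}T\big)\le C\sqrt T\log^8T.$$
Now apply (11) and (12). ∎

### C. Proof of Theorem 2

*Two optimal policies.* Suppose $\mathcal E_L$ holds and a mistake occurs in $(L/2,L]$. Take $\tau>L/2$ and $j$ as in (9). By Lemma 5 and (7), the case of suboptimal $j$ has probability at most $CL^{-1-s}\log^{15}L$. By the last sentence of Lemma 5, the case of optimal $j$ has probability at most $CL^{-1}\log^{14}L$, and in that case $\tilde R(L)\le C\log^2L$.

The expected number of mistakes in $(L/2,L]$ is thus at most $CL^{-s}\log^{16}L$. This is summable over powers of two.

From now on $k^*$ is unique and $\theta^*$ is not exceptional. We use the coordinates $(r,z)$ with $j=k^*$.

*No rival.* Here $k^*=1$ and $w_1<\bar\lambda$ on the closure of $\Sigma$. So $\kappa(\theta)\ne1$ implies $|p_1(\theta)-p^*|\ge c$. The argument for (10) then bounds $\mathbb P(k_{L+1}\ne1)$ by a summable sequence.

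Now let $\mathcal I\ne\emptyset$. Write $n=n_\ell=\tilde R(\ell)$ and $S_i=-\log\Lambda_\ell(\theta^i)$, and put
$$c_2=\tfrac12\min\{\mathrm{kl}(p_k^*,p_k(\theta^i)):\ i\in\mathcal I,\ k\le K,\ k\ne k^*\}>0 .$$
For a large constant $n_0$, call a history *regular* if it is $k^*$-heavy and
$$n\ge n_0,\qquad \Gamma_\ell\le(K+2)n,\qquad S_i\ge c_2n\quad(i\in\mathcal I).$$
Call a policy *remote* if it is neither $k^*$ nor one of the $k^i$ with $i\in\mathcal I$.

**Lemma 8.** There is a nonnegative martingale $X_\ell$ such that, after every regular history,
$$Z_\ell(\kappa=k^i)\asymp\zeta_\ell e^{-S_i}\quad(i\in\mathcal I),\qquad Z_\ell(\kappa\text{ remote})\le Ce^{-cn}\zeta_\ell\sum_{i\in\mathcal I}e^{-S_i},$$
for some $\zeta_\ell$ with $c/(nX_\ell)\le\zeta_\ell\le C$.

*Proof.* Take $X_\ell=\int g_\ell$ and $\zeta_\ell=1/(n\int g_\ell\omega)$, and put $z^i=\beta(\theta^i)$. By (8), $\log g_\ell$ is $Cn$-Lipschitz on a fixed interval containing $\beta^*$ and the $z^i$ in its interior. This gives $\zeta_\ell\le C$ and $S_i\le Cn$.

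Since $g_\ell\le e^{Cn}$, we also have $\zeta_\ell e^{-S_i}\ge e^{-Cn}$. As $n\le\ell^{1/4}$, the mass outside the strip is negligible in both claims.

By (1), $w_{k^*}$ and $w_{k^*-1}$ are smooth in $(r,z)$ up to the ends of the strip, with positive $z$-derivatives. If $i\notin\mathcal I$, no model in the strip has $\kappa$ on side $i$ of $k^*$. This is where we use that $\theta^*$ is not exceptional.

Suppose $+\in\mathcal I$. Then $w_{k^*+1}(\theta^+)<w_{k^*}(\theta^+)=\bar\lambda$. So there is a fixed $\delta>0$ such that, in the strip:

- $z<z^+-C\varepsilon$ implies $\kappa\le k^*$.
- $z>z^++C\varepsilon$ implies $\kappa>k^*$.
- $z\le z^++\delta$ implies $\kappa\le k^*+1$.

Log-concavity and $g_\ell(\beta^*)=1$ give, for $y\ge0$,
$$g_\ell(z^++y)\le\exp\Big(-S_+-\frac{S_+\,y}{z^+-\beta^*}\Big)\le e^{-S_+-cny}.\tag{13}$$
The Lipschitz bound gives $g_\ell(z^++y)=e^{-S_++O(n|y|)}$ for $|y|\le\delta$, and $n\varepsilon\le\ell^{-1/12}$. So the integrals of $g_\ell\omega$ over $(z^+-C\varepsilon,\bar z)$ and over $(z^++C\varepsilon,z^++\delta)$ are both comparable to $e^{-S_+}/n$. The integral over $(z^++\delta,\bar z)$ is at most $Ce^{-cn}e^{-S_+}/n$.

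The side $-$ is treated in the same way, with $w_{k^*-1}$ and the direction of $z$ reversed. Lemma 6 completes the proof. ∎

**Step 1: histories are eventually regular.** Almost surely $B<\infty$. Thus $n_\ell=O(\log\ell)$, policies above $K$ are used finitely often, and $\mathcal E_\ell$ holds eventually. Histories are therefore eventually $k^*$-heavy, with $\Gamma_\ell\le(K+1)n_\ell+O(1)$.

If $n_\ell$ were bounded, $Q_\ell$ would eventually be a fixed measure with positive density. Lemma 6, applied to an interval beyond a rival, would bound $Z_\ell(\kappa\ne k^*)$ away from zero. This contradicts Lévy's lemma, so $n_\ell\to\infty$.

The strong law for the response sequences gives
$$S_i=\sum_{k\le K,\ k\ne k^*}N_k(\ell)\,\mathrm{kl}\big(p_k^*,p_k(\theta^i)\big)+o(n_\ell).\tag{14}$$
So histories are eventually regular.

**Step 2: the sequence of mistakes.** Let $\mathcal G_n$ be generated by the epoch number of the $(n+1)$st mistake and the history before that epoch. Given $\mathcal G_n$, the draw in that epoch follows the posterior conditioned on $\kappa\ne k^*$. This remains true if we also condition on the response sequences.

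By Lemma 8, the conditional probability of a remote policy is eventually at most $Ce^{-cn}$. Remote policies are thus used finitely often. This proves statements 1 and 2 when $|\mathcal I|=1$.

In Steps 3–5 let $\mathcal I=\{+,-\}$. Let $W_n$ be the value of $S_--S_+$ after $n$ mistakes. Let $\mathcal A_i$ be the event that all but finitely many mistakes use $k^i$. After a regular history, Lemma 8 gives
$$\frac{Z_\ell(\kappa\notin\{k^*,k^+\})}{Z_\ell(\kappa=k^+)}\le C\big(e^{-W_n}+e^{-cn}\big).\tag{15}$$

**Step 3: lock-in.** Suppose $+$ is stable. We show that $\mathcal A_+$ occurs almost surely on the event that $W_n\ge0$ infinitely often.

A use of $k^+$ changes $W$ by a bounded amount with mean $\mu=A_{-+}-A_{++}>0$. The unread responses of $k^+$ are independent of $\mathcal G_n$. By the strong law there is a constant $C'$ such that, with probability at least $1/2$, the first $m$ increments they produce sum to at least $\mu m/2-C'$ for every $m$.

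Let $\mathcal U_n$ be the event that some history with at least $n$ mistakes is irregular. Condition on such responses, and apply (15) at successive mistakes for as long as the histories are regular. On $\{W_n\ge0\}$ this gives
$$\mathbb P(\mathcal A_+\cup\mathcal U_n\mid\mathcal G_n)\ge\frac12\prod_{m\ge0}\Big(1+Ce^{C'-\mu m/2}+Ce^{-cm}\Big)^{-1}>0 ,$$
and the bound does not depend on $n$.

The events $\mathcal U_n$ decrease to a null event. By martingale convergence, $\limsup_n\mathbb P(\mathcal U_n\mid\mathcal G_n)\le1_{\mathcal U_m}$ for each $m$, so this limit is zero almost surely. Also $\mathbb P(\mathcal A_+\mid\mathcal G_n)\to1_{\mathcal A_+}$, and the claim follows.

Symmetrically, if $-$ is stable, then $\mathcal A_-$ occurs almost surely on the event that $W_n\le0$ infinitely often. If both sides are stable, this proves statement 1.

**Step 4: an unstable side is never selected.** Suppose $+$ is not stable. By Lemma 2, $-$ is stable. The mean increment of $W$ is then nonpositive under both $k^+$ and $k^-$.

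The increments produced by these two policies therefore sum to a supermartingale with bounded increments. It eventually differs from $W_n$ by a constant. Such a supermartingale converges almost surely on the event that it is bounded below.

Convergence is impossible here. Indeed, $p_k(\theta^+)\ne p_k(\theta^-)$ for $k=k^\pm$, so the increments are eventually bounded away from zero. Hence $\liminf W_n=-\infty$, and Step 3 gives $\mathbb P(\mathcal A_-)=1$. The case in which $-$ is not stable is symmetric.

**Step 5: two stable sides both occur.** By symmetry it suffices to show that $\mathbb P(\mathcal A_+)>0$. Condition on the response sequences, and put $t_n=((K+2)n)^4$.

Consider histories that use only $k^*$ and $k^+$, have $n\ge n_1$ mistakes, and have length at least $t_n$. By the strong law and the law of the iterated logarithm, almost surely we can choose $n_1$ so that all of them are regular and have $W_n\ge\mu n/2$.

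After such a history, Lemma 8 shows that the next mistake comes before epoch $t_{n+1}$ with probability at most $Ct_{n+1}e^{-c_2n}$. By (15), it uses a policy other than $k^+$ with probability at most $C(e^{-\mu n/2}+e^{-cn})$. If neither happens, the new history is again of this kind. Enlarge $n_1$ so that these bounds sum to less than $1/2$ over $n\ge n_1$.

Both policies always have positive posterior probability. So, with positive probability, the algorithm begins with $n_1$ uses of $k^+$ and then uses $k^*$ up to epoch $t_{n_1}$. From there $\mathcal A_+$ has probability at least $1/2$. This completes statement 2.

**Step 6: the rate.** Work on $\mathcal A_i=\{J=i\}$. The martingale $X_\ell$ is almost surely bounded. Lemma 8 and (14) therefore give
$$Z_\ell(\kappa=k^i)=e^{-(A_{ii}+o(1))n_\ell}.$$
Put $x_\ell=\sum_{t<\ell}Z_t(\kappa=k^i)$. By Lévy's lemma, $x_\ell\sim n_\ell$. Hence, for each $a>0$,
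$$e^{ax_{\ell+1}}-e^{ax_\ell}=e^{(a-A_{ii}+o(1))x_\ell}.$$
If $a<A_{ii}$, these increments tend to zero, so eventually $x_L\le a^{-1}\log L$. If $a>A_{ii}$, they tend to infinity, so eventually $x_L\ge a^{-1}\log L$. Thus $\tilde R(L)/\log L\to1/A_{ii}$.

Epoch lengths are almost surely bounded. So the number $L(T)$ of epochs completed by time $T$ satisfies $\log L(T)\sim\log T$, and $R(T)=\Delta_{k^i}\tilde R(L(T))+O(1)$. This gives the second limit.

Convergence in $L^1$ follows by dominated convergence. For $\tilde R$, use Theorem 1(1). For $R$, use also (11) and (12), which give $\mathbb E\sup_TU_T<\infty$ when $a_1>0$. ∎

### D. Proof of Theorem 3

Choose $K$ larger than $\kappa(\theta)$ for every support point $\theta$. Let $X_\ell=\int\Lambda_\ell\,dZ_0$, a nonnegative martingale. Since $Z_\ell(\theta)=Z_0(\theta)\Lambda_\ell(\theta)/X_\ell$, (2) holds with $\gamma=0$, and so does (3).

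Thus, with probability $1-O(L^{-2})$, we have $D_{\ell-1}(\theta_\ell)\le C\log L$ for all $\ell\le L$. On this event, a support point on $\Sigma$ with $\kappa\ne k^*$ is drawn at most $C\log L$ times, since its own policy distinguishes it from $\theta^*$. A support point $\theta\notin\Sigma$ is drawn only while $N_{k^*}\le y:=C\log L$.

By a change of measure to the model $\theta$,
$$\mathbb E\sum_\ell Z_\ell(\theta)1\{N_{k^*}(\ell)\le y\}=\frac{Z_0(\theta)}{Z_0(\theta^*)}\,\mathbb E_\theta\sum_\ell Z_\ell(\theta^*)1\{N_{k^*}(\ell)\le y\}\le\frac{Z_0(\theta)}{Z_0(\theta^*)}(y+1),$$
because each draw of $\theta^*$ increases $N_{k^*}$. This proves $\mathbb E\tilde R(L)=O(\log L)$.

Almost surely $X_\ell$ is bounded, so $\inf_\ell Z_\ell(\theta^*)>0$ and $N_{k^*}$ grows linearly. By the Borel–Cantelli lemma, the event above holds for all large $L$. Hence points outside $\Sigma$ are drawn finitely often, and $n_\ell=O(\log\ell)$. This settles the case $\mathcal I=\emptyset$.

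Let $\mathcal I\ne\emptyset$. If $n_\ell$ were bounded, $Z_\ell(\theta^i)$ would be bounded away from zero, contradicting Lévy's lemma. So $n_\ell\to\infty$, (14) holds, and histories are eventually regular.

Lemma 8 holds with $\zeta_\ell=1/X_\ell$. Indeed, after a regular history, support points outside $\Sigma$ have $\Lambda_\ell\le e^{-c\ell^{1/3}}$ by the first claim of Lemma 6, whose proof does not involve the prior. Points of $\Sigma$ beyond $\theta^i$ have $\Lambda_\ell\le e^{-S_i-cn}$, as in (13). Finally, $S_i\le Cn$ and $X_\ell\ge Z_0(\theta^*)$.

Steps 2–6 of Appendix C use only Lemmas 2 and 8, (14) and eventual regularity for statements 1–3. They therefore apply unchanged. ∎

### E. Proof of Theorem 4

Let $\theta^0$ have two optimal policies. Near $\theta^0$, every other policy loses at least $c$ per step, and so does an unfinished epoch. We have $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, and $p_k$ decays geometrically in $k$. Hence, for $\theta,\theta'$ near $\theta^0$,
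$$\sup_k\mathrm{kl}\big(p_k(\theta),p_k(\theta')\big)\le C|\theta-\theta'|^2.\tag{16}$$

*Part 1.* Take the two models obtained from $\theta^0$ by changing $\alpha$ by $\pm h$, where $h=c/\sqrt T$. They have different optimal policies, and every step costs at least $ch$ in one of them. For small $c$, (16) and Pinsker's inequality bound the total variation distance between the laws of the first $T$ steps by $1/2$. The two expected regrets therefore sum to at least $chT/2$.

*Part 2.* Let $k^i$ be the optimal policy at $\theta^0$ other than $k^*$. As $\theta^*\to\theta^0$, we have $i\in\mathcal I$, $\theta^i\to\theta^0$ and $\Delta_{k^i}\to0$. The opposite rival, if there is one, stays away from $\theta^*$. Thus $A_{i,-i}\to0$ while $A_{-i,-i}\ge c$. So $-i$ is not stable, and $J=i$.

Take $\theta'\in\Sigma$ slightly beyond $\theta^i$, so that $k^*$ is suboptimal at $\theta'$. Put $d_k=\mathrm{kl}(p_k^*,p_k(\theta'))$. We use the change of measure of [19]. For a consistent algorithm, consider the event that at least half of the first $T$ steps belong to epochs with policy $k^*$. Its probability is $1-o(1)$ under $\theta^*$ and at most $T^{-1+o(1)}$ under $\theta'$. The chain rule and the data-processing inequality give
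$$\sum_kd_k\,\mathbb EN_k(L(T))\ge(1-o(1))\log T .$$
Since $d_{k^*}=0$, it follows that $\liminf\mathbb ER(T)/\log T\ge\inf_{k\ne k^*}\Delta_k/d_k$.

By (16), $\Delta_k/d_k\ge c|\theta'-\theta^*|^{-2}$ for $k\notin\{k^*,k^i\}$. On the other hand, $\Delta_{k^i}/d_{k^i}\le C\Delta_{k^i}|\theta'-\theta^*|^{-2}$. These constants are uniform near $\theta^0$, so for small $\mathcal O$ the infimum is attained at $k^i$. Letting $\theta'\to\theta^i$ gives the bound $\Delta_{k^i}/A_{ii}$. ∎
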